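\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Proof of Unbiased Variance Estimation\\ for Synthetic Control Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet*{bisw} showed that when one randomly chosen unit is treated, the exact mean squared error of a Synthetic Control (SC) estimator can be estimated without bias. Their proof expands the estimator into products with three indices and counts them case by case. We prove the same result, for the same estimator and under the same assumptions, without that expansion. The correction terms of the estimator form a single leave-one-out mean. On summing over assignments, this mean can be replaced by the value left out, and what remains is a difference of two squares. We also give shorter proofs of two companion results: the large-sample comparison with the difference in means, and the extension to several treated units.
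\end{abstract}

\section{INTRODUCTION}

Synthetic Control (SC) methods \citep{ag,adh} predict the missing outcome of a treated unit by a weighted average of control outcomes. \citet*{bisw}, henceforth BISW, study these methods with fixed potential outcomes and a randomly chosen treated unit. They find that a balance condition on the weights removes the bias of SC, which leads to their Modified Unbiased Synthetic Control (MUSC) estimator. Their main theorem, Proposition 1, gives an explicit unbiased estimator of its exact variance, and more generally of the mean squared error of any SC-type estimator.

The first purpose of this article is to simplify the proof of that theorem. The only earlier proof we know of is that of BISW. It expands every square into an array with three indices, establishes a counting identity for such arrays, sorts the entries by the number of distinct indices, and then treats the intercept in a second round. Our proof forms no such array, has no cases, and includes the intercept from the start. It uses the fact that a list of numbers has the same total as its leave-one-out means, and the identity
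\[
(S-x)^2-x^2=S^2-2Sx.
\]
The whole calculation is the one line (\ref{eq:key}). Both proofs are elementary, so the gain is in length and bookkeeping.

The second purpose is to shorten the proofs of two companion results. The comparison with the difference-in-means (DiM) estimator under random timing (BISW, Proposition 2) follows from a telescoping inequality, with no need to show that the fitted weights converge. The variance estimator for several treated units (BISW, Proposition 6) requires only the average of a linear function. No result of BISW is used in any of the proofs. Proposition numbers refer to their July 2023 version.

We build on several earlier ideas. The estimators are those of BISW, as is the device of centering outcomes at a hypothetical treated unit. Their counting argument is a form of inverse-probability weighting \citep{ht}. The fact about leave-one-out means is familiar from the jackknife \citep{quenouille,tukey}. The telescoping inequality is modeled on the updating formula for recursive residuals \citep{bde}, and related arguments are standard in online regression \citep{aw,hak}. \citet{chen} connects SC to online learning and derives regret bounds for bounded outcomes, a restriction not imposed here. For other variance estimators in panel and design-based settings, see \citet{almeida}, \citet{kr} and \citet{pw}.

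\section{SETUP}

There are $N$ units and $T$ periods, with fixed potential outcomes $Y_{it}(0)$ and $Y_{it}(1)$. One unit is treated in one period. The indicators $U_i$ and $V_t$ mark that unit and that period. The observed outcome $Y_{it}$ equals $Y_{it}(1)$ if $U_iV_t=1$, and $Y_{it}(0)$ otherwise.

\subsection{Estimand}

The target is the effect in the treated cell,
\[
\tau=\sum_{i=1}^N\sum_{t=1}^T U_iV_t\bigl(Y_{it}(1)-Y_{it}(0)\bigr).
\]
Bias and variance always refer to the error $\hat\tau-\tau$.

\subsection{Assumptions}

The main theorem uses only the first of the following assumptions. The other two enter in Section \ref{sec:dim}.

\begin{assumption}\label{a:unit}{\sc (Random Unit)}
Given the treated period, the treated unit is uniform on $\{1,\dots,N\}$.
\end{assumption}

\begin{assumption}\label{a:time}{\sc (Random Period)}
Given the treated unit, the treated period is uniform on $\{N+2,\dots,T\}$.
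\end{assumption}

\begin{assumption}\label{a:stat}{\sc (Convergent Moments)}
As $T\to\infty$, the empirical mean and covariance matrix of the vectors $(Y_{1t}(0),\dots,Y_{Nt}(0))^\top$, $t\le T$, converge to a vector $\mu$ and a positive definite matrix $\Sigma$.
\end{assumption}

\subsection{Generalized Synthetic Control Estimators}

A Generalized Synthetic Control (GSC) estimator is
\[
\hat\tau=\sum_{i=1}^N\sum_{t=1}^T U_iV_t\Bigl\{M_{i0t}+\sum_{j=1}^N M_{ijt}Y_{jt}\Bigr\},
\]
where the weights are non-stochastic and satisfy
\begin{equation}\label{eq:weights}
M_{iit}=1,\qquad \sum_{j=1}^N M_{ijt}=0\qquad\text{for all }i,t.
\end{equation}
BISW also require the weights on control units to be nonpositive, which we do not need. Since $M_{iit}=1$, the error $\hat\tau-\tau$ when cell $(i,t)$ is treated is
\begin{equation}\label{eq:error}
e_{it}=M_{i0t}+\sum_{j=1}^N M_{ijt}Y_{jt}(0).
\end{equation}

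In applications the weights are fitted to earlier periods. Let $M_t$ be the $N\times(N+1)$ matrix $(M_{ijt})$ and let $y_t=(1,Y_{1t}(0),\dots,Y_{Nt}(0))^\top$. For a set $\calB$ of admissible matrices, the fitted weights are
\begin{equation}\label{eq:fit}
M_t\in\argmin_{B\in\calB}F_{t-1}(B),\qquad F_t(B)=\sum_{s\le t}\|By_s\|^2 .
\end{equation}
This definition presumes that the minimum is attained. Ties are broken by a rule that depends on neither the assignment nor $T$. The MUSC estimator leaves the intercepts free and imposes, in addition to (\ref{eq:weights}) and the sign restriction, the balance condition
\begin{equation}\label{eq:balance}
\sum_{i=1}^N M_{ijt}=0\qquad\text{for }j=1,\dots,N.
\end{equation}
The DiM estimator has zero intercepts and weight $-1/(N-1)$ on each control.

\section{PROPERTIES}

Section \ref{sec:example} shows the main argument in the smallest case. Sections \ref{sec:bias}--\ref{sec:dim} state the results on bias, variance estimation and the comparison with DiM. The proofs are in Appendix \ref{app:proofs} and can be read in any order.

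\subsection{A Motivating Example}\label{sec:example}

Take four units and no intercept. If unit 4 were treated, the error would be a sum $S=x_1+x_2+x_3$ of contributions from its three controls. If unit 1 is treated instead, then $x_1$ is hidden, and the BISW estimator uses
\[
(x_2+x_3)^2-\frac{x_2^2+x_3^2}{2}.
\]
It uses the analogous expressions if unit 2 or unit 3 is treated. The three subtracted means have total $x_1^2+x_2^2+x_3^2$. When adding the three expressions we may therefore subtract the hidden square instead, which gives
\[
(x_2+x_3)^2-x_1^2=S^2-2Sx_1
\]
and its two analogues. Their total is $3S^2-2S^2=S^2$, the squared error of unit 4.

\subsection{The Bias of GSC Estimators}\label{sec:bias}

For completeness we include the observation of BISW that makes the mean squared error of MUSC a variance.

\begin{lemma}\label{lem:bias}
Suppose Assumption \ref{a:unit} and (\ref{eq:balance}) hold. Suppose also that the intercepts are zero, or are unrestricted and fitted by (\ref{eq:fit}) with $t\ge2$. Then $\E[\hat\tau-\tau\mid V_t=1]=0$.
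\end{lemma}

\subsection{The Exact Variance and an Unbiased Estimator}\label{sec:var}

Under Assumption \ref{a:unit}, each of the $N$ errors in (\ref{eq:error}) has conditional probability $1/N$. Hence
\[
\V_t\equiv\E\bigl[(\hat\tau-\tau)^2\mid V_t=1\bigr]=\frac1N\sum_{k=1}^N e_{kt}^2 .
\]
The main theorem estimates this quantity from the control outcomes. The estimator is defined for $N\ge4$.

\begin{prop}[BISW, Proposition 1]\label{prop:main}
Suppose Assumption \ref{a:unit} holds, and consider any GSC estimator. Write $X_{kjt}=M_{kjt}(Y_{jt}-Y_{kt})$ and
\[
R_{kit}=\frac{1}{N-3}\Bigl(\sum_{j\ne i}X_{kjt}\Bigr)^2
-\frac{1}{(N-2)(N-3)}\sum_{j\ne i}X_{kjt}^2
+\frac{2M_{k0t}}{N-2}\sum_{j\ne i}X_{kjt},
\]
where $j$ ranges over units. Then
\[
\hat\V=\sum_{i=1}^N\sum_{t=1}^T U_iV_t\Bigl\{\sum_{k\ne i}R_{kit}+\frac1N\sum_{k=1}^N M_{k0t}^2\Bigr\}
\]
satisfies $\E[\hat\V\mid V_t=1]=\V_t$.
\end{prop}

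The proof is the calculation of Section \ref{sec:example}, and it accounts for both denominators. A leave-one-out mean of $N-1$ numbers has $N-2$ terms. Summing $S^2-2Sx_i$ over $N-1$ values of $i$ leaves $N-3$ copies of $S^2$.

There is also a survey-sampling interpretation, which the proof does not use. Without an intercept, $(N-1)R_{kit}$ is the square of the usual estimator of a population total minus the usual estimator of its variance, for a sample of $N-2$ out of $N-1$ items \citep[Chapter 2]{cochran}.

\subsection{Comparison with the Difference-in-Means Estimator}\label{sec:dim}

With random timing, fitted weights do as well in the limit as the best fixed weights in $\calB$. Let
\[
G=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix},
\]
which is positive definite because $\Sigma$ is.

\begin{prop}[BISW, Proposition 2]\label{prop:dim}
Suppose Assumptions \ref{a:unit}--\ref{a:stat} hold and the weights are fitted by (\ref{eq:fit}) over a fixed convex set $\calB$. Then
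\[
\lim_{T\to\infty}\E\bigl[(\hat\tau-\tau)^2\bigr]=\frac1N\inf_{B\in\calB}\tr(BGB^\top).
\]
If $\calB$ contains the DiM weights, this is at most the limiting variance of the DiM estimator.
\end{prop}

The reason is that the squared prediction error in period $t$ equals, up to a factor tending to one, the increase in the minimized objective from $t-1$ to $t$. These increases telescope.

\section{CONCLUSION}

The variance estimator of BISW is unbiased because, after summing over assignments, its correction terms cancel the square of the unobserved contribution. The remaining expression is linear in that contribution and can be summed at once. The argument places no restriction on the potential outcomes and uses nothing about the non-stochastic weights beyond (\ref{eq:weights}). Appendix \ref{app:multi} covers several treated units.

\appendix

\section{PROOFS}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
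By (\ref{eq:error}) and (\ref{eq:balance}), the bias is $N^{-1}\sum_i M_{i0t}$. A freely fitted intercept equals $-\sum_{j=1}^N M_{ijt}\bar Y_j$, where $\bar Y_j$ is the mean of $Y_{js}(0)$ over $s<t$. These intercepts sum to zero by (\ref{eq:balance}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix $t$ and a unit $k$, and let $i,j$ range over the other $N-1$ units (note that $X_{kkt}=0$). Put
\[
a=M_{k0t},\qquad x_j=M_{kjt}\bigl(Y_{jt}(0)-Y_{kt}(0)\bigr),\qquad S=\sum_j x_j .
\]
Then $e_{kt}=a+S$ by (\ref{eq:weights}). When unit $i$ is treated, $X_{kjt}=x_j$ for $j\ne i$, so $R_{kit}$ takes the value
\[
r_{ki}=\frac{(S-x_i)^2}{N-3}+\frac1{N-2}\sum_{j\ne i}\Bigl(2ax_j-\frac{x_j^2}{N-3}\Bigr).
\]
The last term is a leave-one-out mean. Any $N-1$ numbers have the same total as their leave-one-out means, since each enters $N-2$ of the means with weight $1/(N-2)$. Therefore
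\begin{equation}\label{eq:key}
\sum_i r_{ki}
=\sum_i\Bigl\{\frac{(S-x_i)^2-x_i^2}{N-3}+2ax_i\Bigr\}
=\frac{(N-1)S^2-2S^2}{N-3}+2aS
=e_{kt}^2-a^2 .
\end{equation}
Averaging over $k$ gives
$\E[\hat\V\mid V_t=1]=N^{-1}\sum_k\bigl(\sum_{i\ne k}r_{ki}+M_{k0t}^2\bigr)=\V_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Let $G_t=\sum_{s\le t}y_sy_s^\top$, with smallest eigenvalue $\lambda_t$. Then $F_t(B)=\tr(BG_tB^\top)$, and $G_t/t\to G$ by Assumption \ref{a:stat}. So $\lambda_t/t$ has a positive limit, while $\|y_t\|^2=\tr G_t-\tr G_{t-1}=o(t)$. It follows that $h_t=\|y_t\|^2/\lambda_{t-1}$ is defined for large $t$ and tends to zero. With $L_t=\inf_{\calB}F_t$, we claim that for large $t$
\begin{equation}\label{eq:sandwich}
L_t-L_{t-1}\le\|M_ty_t\|^2\le(1+h_t)(L_t-L_{t-1}).
\end{equation}
The left inequality says that $L_t\le F_t(M_t)$. For the right one, put $D=M_{t+1}-M_t$. Since $\calB$ is convex, the quadratic $u\mapsto F_{t-1}(M_t+uD)$ is minimized over $[0,1]$ at $u=0$, so its linear coefficient is nonnegative. Setting $u=1$ and adding $\|M_{t+1}y_t\|^2$ gives
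\[
L_t\ge L_{t-1}+F_{t-1}(D)+\|M_{t+1}y_t\|^2 .
\]
Also $\|Dy_t\|^2\le\tr(DD^\top)\|y_t\|^2\le h_tF_{t-1}(D)$. The triangle and Cauchy--Schwarz inequalities now yield
\[
\|M_ty_t\|\le\|M_{t+1}y_t\|+\sqrt{h_tF_{t-1}(D)}\le\sqrt{(1+h_t)(L_t-L_{t-1})},
\]
which proves (\ref{eq:sandwich}).

Given $\varepsilon\in(0,1)$, all large $t$ satisfy $h_t\le\varepsilon$ and $(1-\varepsilon)G\preceq G_t/t\preceq(1+\varepsilon)G$. The second bound shows that $L_T/T\to\inf_{\calB}\tr(BGB^\top)$. The first, on summing (\ref{eq:sandwich}), shows that
\[
L_T-O(1)\le\sum_{t=N+2}^T\|M_ty_t\|^2\le(1+\varepsilon)L_T+O(1).
\]
By (\ref{eq:error}) and Assumptions \ref{a:unit} and \ref{a:time}, the middle term is $N(T-N-1)\,\E[(\hat\tau-\tau)^2]$. Dividing by $NT$ and letting $T\to\infty$ and then $\varepsilon\to0$ gives the stated limit. The DiM estimator is unbiased and is the case in which $\calB$ is a single matrix, so the comparison follows. Of the two conditions in (\ref{eq:weights}), only $M_{iit}=1$ was used.
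\end{proof}

\section{EXTENSION TO MULTIPLE TREATED UNITS}\label{app:multi}

We condition on the treated period and drop it from the notation. The letters $A$ and $K$ denote sets of $m$ units. Put $n=N-m$, and assume $n\ge m+2$ so that the estimator below is defined.

When $A$ is treated, $\tau$ is the average effect in $A$ and $\hat\tau=M_{A0}+\sum_{j=1}^N M_{Aj}Y_j$. The weights are non-stochastic, with $M_{Aj}=1/m$ for $j\in A$ and $\sum_{j=1}^N M_{Aj}=0$. The error is then $e_A=M_{A0}+\sum_{j=1}^N M_{Aj}Y_j(0)$. If $A$ is uniform, the mean squared error is $\binom Nm^{-1}\sum_K e_K^2$, and Lemma \ref{lem:bias} and its proof carry over with sets in place of the index $i$.

Let $\bar Y_K$ be the mean observed outcome in $K$, and set
\[
X_{Kj}=M_{Kj}(Y_j-\bar Y_K),\quad c_1=\binom{n-1}{m},\quad c_2=\binom{n-2}{m},\quad q=\frac{c_2}{c_1}=1-\frac{m}{n-1}.
\]

\begin{prop}[cf.\ BISW, Proposition 6]\label{prop:multi}
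Suppose the treated set $A$ is uniform over the sets of $m$ units. For $K$ disjoint from $A$, write
\[
R_{KA}=\frac1{c_2}\Bigl(\sum_{j\notin A\cup K}X_{Kj}\Bigr)^2-\frac{1-q}{c_2}\sum_{j\notin A\cup K}X_{Kj}^2+\frac{2M_{K0}}{c_1}\sum_{j\notin A\cup K}X_{Kj}.
\]
Then $\sum_{K:\,K\cap A=\emptyset}R_{KA}+\binom Nm^{-1}\sum_K M_{K0}^2$ is unbiased for $\E[(\hat\tau-\tau)^2]$.
\end{prop}

In the formula printed by BISW, the sums over $j$ also include $j\in K$. This leaves the first and third terms unchanged, because $\sum_{j\in K}X_{Kj}=0$. In the second term it causes a downward bias when $m\ge2$, unless all the $Y_j(0)$ are equal. Their proof defines the terms with $j\in K$ to be zero, so we take the version above to be the intended one.

\begin{proof}
Fix $K$ and put $a=M_{K0}$. For $j\notin K$, let $x_j$ be $X_{Kj}$ evaluated at the untreated outcomes, and let $S=\sum_{j\notin K}x_j$. The conditions on the weights give $e_K=a+S$. When a set $A$ disjoint from $K$ is treated, $R_{KA}$ takes the value
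\[
r_{KA}=\sum_{j\notin A\cup K}x_j\Bigl\{\frac{S_A-(1-q)x_j}{c_2}+\frac{2a}{c_1}\Bigr\},
\qquad S_A=\sum_{l\notin A\cup K}x_l .
\]
For a given $j\notin K$ there are $c_1$ sets $A$ that avoid $K\cup\{j\}$, and a fraction $q$ of them also avoid any given further unit. Over these $c_1$ sets, $S_A$ therefore averages to $x_j+q(S-x_j)$, and the expression in braces averages to $(S+2a)/c_1$. Hence
\[
\sum_{A:\,A\cap K=\emptyset}r_{KA}=\sum_{j\notin K}x_j(S+2a)=e_K^2-a^2 .
\]
Adding $a^2$ and averaging over $K$ completes the proof.
\end{proof}

\end{document}
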